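# The Sample Complexity of Sharing the Value-at-Risk under Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

A group of $n$ agents holds $K$ independent observations of their costs and shares the worst-case value-at-risk (VaR) over a Wasserstein ball around the empirical distribution. We ask how large $K$ must be for this game to have a non-empty core. The risk level is fixed below $1/2$, the radius is at most a small constant, and the transport cost is a Mahalanobis norm with polynomially bounded condition number $\gamma^{-2}$. For smooth, light-tailed distributions whose own VaR game is strictly stable, an easily computed allocation lies in the core with high probability once $K$ exceeds a constant multiple of an explicit threshold. The threshold is optimal up to constants. For equicorrelated normal costs, with the norm induced by their covariance, the core is empty with high probability for every $K$ between $n/\gamma$ and a constant fraction of the threshold. When the correlation is a fixed positive number, the threshold has order $n^3\log n$ without ambiguity and order $n^{3/2}$ at a small fixed radius. In the same model, the game without ambiguity is subadditive and yet has an empty core over a polynomially wide range of sample sizes.

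*Key words:* Risk sharing; value-at-risk; core; Wasserstein distance; sample complexity.

---

## 1. Introduction

Agents $N=\{1,\dots,n\}$, $n\ge2$, bear random costs $\tilde{\boldsymbol x}\in\mathbb R^n$ with an unknown distribution $\mathbb P$. They observe independent draws $\hat{\boldsymbol x}_1,\dots,\hat{\boldsymbol x}_K$ and agree on the type-1 Wasserstein ball $\mathcal F(\theta)$ of radius $\theta\ge0$ around the empirical distribution $\hat{\mathbb P}$. Write $x(S)=\sum_{i\in S}x_i$. At a risk level $\varepsilon\in(0,1/2)$, a coalition $S$ that stands alone needs the capital

$$V_\theta(S)=\sup_{\mathbb Q\in\mathcal F(\theta)}\mathbb Q\text{-VaR}_{1-\varepsilon}[\tilde x(S)].$$

The total capital can be divided so that no coalition wants to leave exactly when the set

$$\text{Core}=\{\boldsymbol a\mid a(N)=V_\theta(N),\ a(S)\le V_\theta(S)\ \ \forall S\subseteq N\}$$

is non-empty.

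Chen and Xie (2021) introduced this game. For an empirical reference distribution they obtain core allocations in three cases: comonotonic data with a small radius, fewer than $1/\varepsilon$ observations, and a radius so large that each coalition's capital covers its largest observed cost. This leaves open the usual data-driven situation, with many observations, no comonotonicity and a small radius.

This paper treats that situation. We measure transport by $\|\boldsymbol x\|=\sqrt{\boldsymbol x^\top\boldsymbol\Sigma^{-1}\boldsymbol x}$, where $\boldsymbol\Sigma\succ\boldsymbol 0$, and put $\gamma^2=\lambda_{\min}(\boldsymbol\Sigma)/\lambda_{\max}(\boldsymbol\Sigma)$. Define

$$
K^\star(n,\gamma,\theta)=\begin{cases}
\dfrac{n^{3/2}\log(en)}{\gamma^3}&\text{if }0\le\theta\le\gamma^2/n,\\[2mm]
\dfrac{n\log(e\gamma^2/\theta)}{\gamma^2\sqrt\theta}&\text{if }\gamma^2/n\le\theta\le\gamma^2,\\[2mm]
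\dfrac{n}{\gamma\theta}&\text{if }\theta\ge\gamma^2.
\end{cases}\tag{1}
$$

We prove two matching results.

* For small radii and polynomially bounded $1/\gamma$, a constant multiple of $K^\star$ observations puts an explicit allocation in the core with high probability (Theorems 1 and 2). This holds for every *regular* distribution, meaning one that is smooth, is light-tailed and has a strictly stable VaR game of its own.
* For equicorrelated normal costs with covariance $\boldsymbol\Sigma$, the core is empty with high probability whenever $K$ lies between $n/\gamma$ and a constant fraction of $K^\star$ (Theorem 3).

For normal costs with unit variances, the orders of the threshold are as follows.

| | Empirical VaR ($\theta=0$) | Small fixed radius |
|---|---|---|
| Independent agents | $n^{3/2}\log n$ | $n$ |
| Fixed correlation in $(0,1)$ | $n^3\log n$ | $n^{3/2}$ |

In these models, ambiguity reduces the data needed for cooperation by a power of $n$. The threshold cannot be read off from subadditivity. With a fixed positive correlation, the empirical VaR game is already subadditive at order $n^{5/2}$ observations, when its core is still empty (Proposition 2).

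### 1.1. Relevant Literature

Coherent and convex risk measures generate games with non-empty cores (Denault 2001, Csóka et al. 2009, Blier-Wong and Lauzier 2026). Under convex moment information the worst-case VaR is subadditive (Ghosal and Wiesemann 2020) and equals the worst-case conditional VaR (Chen and Xie 2021). For Wasserstein balls, Chen and Xie (2021) also handle elliptical reference distributions, and Shen and Jiang (2021) prove convexity of chance constraints for Gaussian and, with right-hand side uncertainty, log-concave references. These shape conditions fail for an empirical distribution.

Pantazis et al. (2023) give finite-sample guarantees for a distributionally robust core, which they assume to be non-empty. Embrechts et al. (2018) and Liu et al. (2024) study state-contingent sharing among quantile agents, which is a different problem from dividing a coalition's VaR.

Our allocation is a window estimator of the Euler contributions to VaR. Such contributions and their kernel estimators are well known (Gouriéroux et al. 2000, Tasche 2007, Asimit et al. 2019). Our contribution is to show when an estimator satisfies all $2^n$ core constraints of the *estimated* game exactly, and when no allocation does.

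Two ideas in the proofs come from statistics. The balance between a quadratic margin and the fluctuations of indicator functions is that of cube-root asymptotics (Kim and Pollard 1990), and smoothing is known to change it (Horowitz 1992). The lower bound uses the chi-square calculation for normal mixtures from detection theory (Ingster and Suslina 2003).

Section 2 collects preliminaries. Sections 3 and 4 treat the two sides of the threshold, and Section 5 concludes. Section 6 contains the proofs.

## 2. Preliminaries

### 2.1. Worst-Case VaR

Let $\boldsymbol e_S$ be the indicator vector of $S$, and let $\sigma_S=\sqrt{\boldsymbol e_S^\top\boldsymbol\Sigma\boldsymbol e_S}$ be its dual norm. For a scalar $U$ observed in each of the $K$ scenarios, put

$$\hat H_U(y)=\varepsilon-\hat{\mathbb P}[U>y],\qquad R_0(U)=\min\{y\mid\hat H_U(y)\ge0\}.$$

For $\theta>0$, let $R_\theta(U)$ be the unique $v$ with $\int_{-\infty}^v\hat H_U(y)^+dy=\theta$. By Fubini's theorem, this integral equals $-\varepsilon\,\hat{\mathbb P}\text{-CVaR}_{1-\varepsilon}[-(v-U)^+]$. Theorem 4 of Chen and Xie (2021), which builds on Xie (2021) and Chen et al. (2024), therefore reads

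$$V_\theta(S)=R_{\theta\sigma_S}(\tilde x(S)).\tag{2}$$

The value $R_\theta(U)$ is non-decreasing in $\theta$. It also satisfies $R_{\lambda\theta}(\lambda U+z)=\lambda R_\theta(U)+z$ for $\lambda>0$ and $z\in\mathbb R$.

### 2.2. Regular Distributions

Call $S$ *proper* if $\emptyset\ne S\ne N$. Its angle $\alpha_S\in(0,\pi)$ to the grand coalition is defined by

$$\cos\alpha_S=\boldsymbol e_S^\top\boldsymbol\Sigma\boldsymbol e_N/(\sigma_S\sigma_N).$$

**Definition 1 (Regularity).** The distribution $\mathbb P$ is *$M$-regular* if the following hold for some $\boldsymbol\mu$ and $\tilde{\boldsymbol\xi}=\boldsymbol\Sigma^{-1/2}(\tilde{\boldsymbol x}-\boldsymbol\mu)$.

*(i)* For all orthonormal $\boldsymbol u,\boldsymbol u'$, the pair $(\boldsymbol u^\top\tilde{\boldsymbol\xi},\boldsymbol u'^\top\tilde{\boldsymbol\xi})$ has a density $p(y,z)$ that is twice continuously differentiable in $y$, and $|\partial_y^jp|\le Me^{-(|y|+|z|)/M}$ for $j=0,1,2$.

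*(ii)* For every unit vector $\boldsymbol u$, the density of $\boldsymbol u^\top\tilde{\boldsymbol\xi}$ at its $(1-\varepsilon)$-quantile is at least $1/M$.

*(iii)* Every proper $S$ satisfies

$$\mathbb P\text{-VaR}_{1-\varepsilon}[\tilde x(S)]-\mathbb E\big[\tilde x(S)\,\big|\,\tilde x(N)=\mathbb P\text{-VaR}_{1-\varepsilon}[\tilde x(N)]\big]\ge\sigma_S\alpha_S^2/M.$$

Condition *(iii)* says that the Euler allocation of the true VaR is in the true core, with a margin of the same order as for normal costs. Some condition of this kind is necessary, because the estimated game converges to the true one as $K\to\infty$ and $\theta\to0$. The next result gives a nonparametric family for which $M$ does not depend on the dimension.

**Proposition 1.** *Let $\tilde{\boldsymbol x}=\boldsymbol\mu+\boldsymbol\Sigma^{1/2}(\boldsymbol\zeta+\boldsymbol g)$, where $\boldsymbol g$ is standard normal and $\boldsymbol\zeta$ is an independent, centrally symmetric, log-concave vector with covariance at most $M_0\boldsymbol I$. Then $\mathbb P$ is $M$-regular, with $M$ depending only on $\varepsilon$ and $M_0$.*

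The family includes every normal distribution with covariance between $\boldsymbol\Sigma$ and $(1+M_0)\boldsymbol\Sigma$, so the agents need not know the covariance exactly.

## 3. Core Allocation from Data

Fix a window parameter $\vartheta\ge\theta$. Let

$$W=\{k\mid V_0(N)\le\hat x_k(N)\le V_\vartheta(N)\},$$

let $\bar{\boldsymbol x}_W$ be the average of the observations in $W$, and set

$$\boldsymbol a=\bar{\boldsymbol x}_W+\big(V_\theta(N)-\bar x_W(N)\big)\frac{\boldsymbol\Sigma\boldsymbol e_N}{\sigma_N^2}.\tag{3}$$

Then $a(N)=V_\theta(N)$, and computing $\boldsymbol a$ takes $O(K\log K+Kn+n^2)$ operations. When $\vartheta=\theta$, each agent pays its average cost over the scenarios between the empirical and the worst-case VaR, plus a share of the remaining capital. A wider window is needed only when $\theta$ is very small.

**Theorem 1.** *There are $c,C>0$ and $\theta_0\in(0,1)$, depending only on $\varepsilon$ and $M$, with the following property. Let $\mathbb P$ be $M$-regular, and suppose that either*

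*(a) $0<\vartheta=\theta\le\theta_0$, or*

*(b) $0\le\theta<\vartheta\le\theta_0\min\{1,\min_{S\text{ proper}}\alpha_S^2\}$.*

*Then the allocation (3) satisfies*

$$\Pr[\boldsymbol a\notin\mathrm{Core}]\le2e^{-2K\vartheta}+CK^6\sum_{S\text{ proper}}\exp\!\big(-cK\sqrt\vartheta\,\alpha_S(\alpha_S+\sqrt\vartheta)\big).$$

The margin of a coalition is quadratic in its angle, but for small angles the exponent is linear in the angle. The reason is that (3) reproduces the first-order sampling error of the game, so this error cancels from the core constraints. Summing over coalitions gives the threshold (1).

**Theorem 2.** *Let $\mathbb P$ be $M$-regular, $\gamma\ge n^{-M}$ and $0\le\theta\le\theta_0$. There are $c,C>0$, depending only on $\varepsilon$ and $M$, such that for $K\ge CK^\star$, the allocation (3) with $\vartheta=\max\{\theta,\theta_0\gamma^2/n\}$ belongs to the core with probability at least $1-n^{-cK/K^\star}$.*

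A radius that vanishes with the sample size can thus provide stability, safety and accuracy together.

**Corollary 1.** *Let $\mathbb P$ be $M$-regular and $\gamma\ge n^{-M}$. There is $C=C(\varepsilon,M)$ such that if $Cn/(\gamma K)\le\theta\le\theta_0$, then with probability at least $1-C/n$ the allocation of Theorem 2 is in the core and*

$$0\le V_\theta(S)-\mathbb P\text{-VaR}_{1-\varepsilon}[\tilde x(S)]\le C\sigma_S\sqrt\theta\qquad\forall S\subseteq N.$$

## 4. Empty Core below the Threshold

In this section $\mathbb P$ is normal with covariance

$$\boldsymbol\Sigma=(1-r)\boldsymbol I+r\,\boldsymbol e_N\boldsymbol e_N^\top,\qquad0\le r\le1-1/n,\tag{4}$$

and the same matrix defines the norm. Here $\gamma^2=(1-r)/(1+(n-1)r)\ge n^{-2}$. Theorem 2 applies by Proposition 1, and the next result shows that it is optimal in all three regimes of (1).

**Theorem 3.** *There are $c_\star,C>0$, depending only on $\varepsilon$, such that in the model (4), for every $\theta\ge0$ and every $K$ with*

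$$n/\gamma\le K\le c_\star K^\star(n,\gamma,\theta),$$

*the core is empty with probability at least $1-C/n$.*

The proof has to rule out every allocation, including those tailored to the data. We look at the scenarios whose total cost is just above $V_\theta(N)$ and group almost all agents into clusters that happen to move together in those scenarios. Expelling a cluster then moves unusually many of these scenarios below the capital level. The savings, summed over a partition of $N$, are incompatible with the core constraints.

The same model separates the core from subadditivity.

**Proposition 2.** *Fix $r\in(0,1)$ in the model (4) and let $\theta=0$. There are $c,C>0$, depending only on $\varepsilon$ and $r$, such that if $Cn^{5/2}\le K\le cn^3\log n$, then with probability at least $1-C/n$ the core is empty and*

$$V_0(S\cup T)\le V_0(S)+V_0(T)\qquad\text{for all disjoint }S,T\subseteq N.$$

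**Remark 1.** This is consistent with the theorem of Anily and Haviv (2014) on subadditive homogeneous games. That theorem also requires subadditivity for coalitions containing copies of agents. Subadditivity over disjoint subsets of $N$ is a weaker property.

## 5. Conclusion

For small radii and polynomially bounded condition numbers, order $K^\star$ observations suffice to share the data-driven worst-case VaR under any regular distribution. Equicorrelated normal costs show that this order cannot be improved. We have not treated large radii, heavy tails or samples smaller than $n/\gamma$, and we have not tracked how the constants depend on $\varepsilon$. Finding the threshold for each individual covariance matrix is a natural next question.

## 6. Proofs

We write $\hat{\mathbb P}h$ and $\mathbb Ph$ for the sample average and the expectation of $h$, and $\Phi,\varphi$ for the standard normal distribution function and density. Constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$. We use three standard inequalities.

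* **DKW** (Massart 1990). An empirical distribution function is uniformly within $x$ of the true one with probability at least $1-2e^{-2Kx^2}$.
* **Bernstein with parameters $(v,\lambda)$** (Boucheron et al. 2013, Theorem 2.10). Let $h_1,\dots,h_K$ be independent, with $K^{-1}\sum_k\mathbb E|h_k|^j\le j!\,v\lambda^{j-2}$ for all $j\ge2$. With probability at least $1-2e^{-u}$, their average is within $C(\sqrt{vu/K}+\lambda u/K)$ of its mean.
* **Relative deviations** (Boucheron et al. 2005, Theorem 5.1). For an i.i.d. sample on the line or in the plane, with probability at least $1-CK^4e^{-u}$, every interval or axis-parallel rectangle $A$, bounded or not, satisfies
$$|\hat{\mathbb P}[A]-\mathbb P[A]|\le C\big(\sqrt{\mathbb P[A]u/K}+u/K\big).\tag{5}$$

For non-decreasing $H$ and $s$ of either sign, we also use

$$sH(y)\le\int_y^{y+s}H\le sH(y+s).\tag{6}$$

By translation we assume $\boldsymbol\mu=\boldsymbol0$ throughout.

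### 6.1. Proof for Section 2

*Proof of Proposition 1.* One-dimensional log-concave distributions have exponential tails, so $\mathbb Ee^{|\boldsymbol u^\top\boldsymbol\zeta|/C}\le2$ for all unit $\boldsymbol u$. Condition *(i)* follows from

$$\partial_y^jp(y,z)=\mathbb E[\varphi^{(j)}(y-\boldsymbol u^\top\boldsymbol\zeta)\,\varphi(z-\boldsymbol u'^\top\boldsymbol\zeta)].$$

Let $f$ and $q$ be the density and the $(1-\varepsilon)$-quantile of $Y=\boldsymbol u^\top(\boldsymbol\zeta+\boldsymbol g)$. Symmetry and $f\le\varphi(0)$ give $q\ge c$. Chebyshev's inequality gives $q\le C$ and $f(q)\ge c$, which proves *(ii)*.

The variable $\boldsymbol u^\top\boldsymbol\zeta$ is symmetric and unimodal. It is therefore a mixture of uniform distributions on intervals $[-A,A]$, with $\mathbb EA^2\le3M_0$. Hence

$$-f'(q)=\mathbb E\frac{\varphi(q-A)-\varphi(q+A)}{2A}\ge q\varphi(q)\,\mathbb Ee^{-A^2/2}\ge c.$$

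For *(iii)*, let $\boldsymbol u_S=\boldsymbol\Sigma^{1/2}\boldsymbol e_S/\sigma_S$ and $\boldsymbol u=\boldsymbol u_N$. For a centrally symmetric log-concave vector and $\varepsilon\le1/2$, the $(1-\varepsilon)$-quantile of a linear form is convex in its coefficients (Lagoa et al. 2005). Thus

$$Q(\boldsymbol w,s)=\text{VaR}_{1-\varepsilon}[\boldsymbol w^\top\boldsymbol\zeta+s\,\boldsymbol u^\top\boldsymbol g]$$

is convex and positively homogeneous. By implicit differentiation, its gradient at $(\boldsymbol u,1)$ is $(\mathbb E[\boldsymbol\zeta\mid Y=q],\lambda)$, where $\lambda=\mathbb E[\boldsymbol u^\top\boldsymbol g\mid Y=q]=-f'(q)/f(q)\ge c$. The quantile of $\tilde x(S)/\sigma_S$ is

$$Q(\boldsymbol u_S,1)\ge\mathbb E[\boldsymbol u_S^\top\boldsymbol\zeta\mid Y=q]+\lambda=\mathbb E[\tilde x(S)/\sigma_S\mid Y=q]+\lambda(1-\cos\alpha_S).$$

Finally, $1-\cos\alpha_S\ge2\alpha_S^2/\pi^2$. □

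### 6.2. Proofs for Section 3

*Proof of Theorem 1.* Put $b=\sqrt\vartheta$. We choose, in this order, a large constant $A$, a small $\kappa\le1/M$, a small $\eta\le\kappa^2$ and a small $\theta_0$. Constants in the probability bounds may depend on these choices. The other constants do not.

**Step 1: the window.** Let $Y=\tilde x(N)/\sigma_N$, with true quantile $q$, and put $\hat q=R_0(Y)$, $\hat v=R_\vartheta(Y)$ and $m=|W|/K$. By regularity, the density of $Y$ lies in $[c,C]$ on a fixed neighborhood of $q$.

Outside an event of probability $2e^{-2K\vartheta}$, the DKW error for $Y$ is at most $b$. Then $\hat H_Y(q-Cb)<0$ and $\hat H_Y(q+Cb)\ge b$. Moreover, $b^2\le(\hat v-\hat q)\hat H_Y(\hat v)$, and there are almost surely no ties. It follows that

$$[\hat q,\hat v]\subseteq J_0:=[q-Cb,q+Cb],\qquad m\ge cb,\qquad0\le\hat H_Y(\hat q)<\tfrac1K,\qquad|\hat H_Y(\hat v)-m|\le\tfrac1K.\tag{7}$$

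**Step 2: one coalition.** Fix a proper $S$, and put $\alpha=\alpha_S$ and $\Lambda=Kb\alpha(\alpha+b)$. We show that the probability that (7) holds and $a(S)>V_\theta(S)$ is at most $CK^6e^{-c\Lambda}$. We may assume that $\Lambda$ exceeds any prescribed constant, and the same is then true of $Kb\alpha$.

Write

$$Y_S=\tilde x(S)/\sigma_S=Y\cos\alpha+Z\sin\alpha,$$

where $(Y,Z)$ has a density $p$ as in Definition 1. By (2) and (3), the constraint of $S$ is

$$R_\theta(Y_S)\ge R_\theta(Y)\cos\alpha+\bar Z_W\sin\alpha.\tag{8}$$

Subtracting the bounded constant $\mathbb E[Z\mid Y=q]$ from $Z$ shifts both sides equally. We may therefore assume that $\psi(y)=\int zp(y,z)dz$ vanishes at $q$, so that $|\psi(y)|\le C|y-q|$. Condition *(iii)* now says that the true quantile $q_S$ of $Y_S$ satisfies $q_S\ge q\cos\alpha+\alpha^2/M$.

Call $S$ *near* if $\alpha^2\le Ab$, and *far* otherwise. For near $S$ the angle is small, and we set

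$$\rho=\tan\alpha,\qquad\Delta=q_S/\cos\alpha-q,\qquad D=\rho Z-\Delta,\qquad U=Y+D.$$

Taylor's theorem gives $\mathbb P[Y+\rho Z>q]=\varepsilon+\rho\psi(q)+O(\rho^2)$. The density of $Y+\rho Z$ differs from that of $Y$ by $O(\rho)$. Hence $\alpha^2/M\le\Delta\le C\alpha^2$.

The function $G(y)=\mathbb P[U>y]-\mathbb P[Y>y]$ vanishes at $q$, and

$$G'(y)=\int\big(p(y,z)-p(y-\rho z+\Delta,z)\big)dz=\rho\psi'(y)+O(\alpha^2).$$

For a closed interval $J\subseteq J_0$, define

$$h_J=\int_J\big(\mathbb I[U>y]-\mathbb I[Y>y]\big)dy-\rho Z\,\mathbb I[Y\in J].$$

We obtain

$$|G|\le C\alpha b\ \text{ on }J_0,\qquad|\mathbb Ph_J|=\Big|\int_J(G-\rho\psi)\Big|\le C\alpha^2b^2.\tag{9}$$

**Step 3: concentration.** We claim that, outside an event of probability $CK^6e^{-c\Lambda}$, the following hold for all closed intervals $J\subseteq J_0$, all $y\in J_0$ and all $|s|\le\alpha$. The last two bounds are asserted only for near $S$.

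$$|(\hat{\mathbb P}-\mathbb P)\,Z\,\mathbb I[Y\in J]|\le\eta b(\alpha+b),\tag{10}$$

$$|(\hat{\mathbb P}-\mathbb P)(\mathbb I[Y>y]-\mathbb I[U>y+s])|\le\eta\alpha(\alpha+b),\tag{11}$$

$$|(\hat{\mathbb P}-\mathbb P)h_J|\le\eta b\alpha^2.\tag{12}$$

The bound on $p$ gives the Bernstein parameters $(Cb,C)$ in (10) and $(C\alpha,1)$ in (11).

For (12), consider $h_J+\Delta\,\mathbb I[Y\in J]$. It is at most $|D|$ in absolute value, and it vanishes unless $Y$ is within $|D|$ of an endpoint of $J$. For fixed $Z$, the Lebesgue integral of its absolute value over $Y$ is at most $2|J||D|$. Hence $h_J$ has parameters $(C\alpha^2\min\{\alpha,b\},C\alpha)$.

For fixed endpoints, each of (10)–(12), with $\eta/2$ in place of $\eta$, thus fails with probability at most $2e^{-c\Lambda}$. Take a union bound over pairs of endpoints on a grid of mesh $K^{-3}$ in $[q-1,q+1]$.

To pass to all endpoints, define for each closed grid cell $Q$

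$$\omega_Q=(1+|Z|)(\mathbb I[Y\in Q]+\mathbb I[U\in Q]),$$

omitting the second indicator for far $S$. This function has mean $O(K^{-3})$ and parameters $(CK^{-3},C)$. So $(\hat{\mathbb P}+\mathbb P)\omega_Q\le\eta b\alpha/20$ for all $Q$, outside an event of probability $CK^3e^{-cKb\alpha}$. Rounding the endpoints changes the functions in (10) and (11) by at most $\omega_Q+\omega_{Q'}$. It changes $h_J$ by at most $2K^{-3}+\rho(\omega_Q+\omega_{Q'})$. Since $Kb\alpha$ is large, $K^{-3}\le\eta b\alpha^2/20$, and the claim follows.

In particular, (7), (10) and the bound on $\psi$ give

$$|\bar Z_W|\le C(b+\eta\alpha).\tag{13}$$

**Step 4: far coalitions.** By DKW,

$$R_\theta(Y_S)\ge R_0(Y_S)\ge q_S-\alpha^2/(2M)\ge q\cos\alpha+\alpha^2/(2M)$$

outside an event of probability $2e^{-cK\alpha^4}\le2e^{-c\Lambda/2}$. By (7) and (13), the right side of (8) is at most $q\cos\alpha+Cb+C\eta\alpha^2$. Since $b<\alpha^2/A$, inequality (8) holds when $A$ is large and $\eta$ is small.

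**Step 5: near coalitions.** We have $R_\theta(Y_S)=(R_{\theta/\cos\alpha}(U)+\Delta)\cos\alpha$. It therefore suffices to prove

$$R_\theta(U)\ge R_\theta(Y)+\rho\bar Z_W-\Delta.\tag{14}$$

For $y\in J_0$ and $|s|\le\alpha$, (9) and (11) give

$$|\hat H_U(y+s)-\hat H_Y(y)-\bar fs|\le C\alpha b+\eta\alpha^2,\tag{15}$$

where $\bar f=\bar f(y,s)\in[c,C]$ is an average of the density of $U$.

In case *(b)* we have $b\le\sqrt{\theta_0}\,\alpha$. Then (13) gives $|\rho\bar Z_W|\le\Delta/2$, and (15) gives

$$\hat H_U(y-\Delta/2)\le\hat H_Y(y)-c\alpha^2\le\hat H_Y(y)-1/K\qquad\forall y\in[\hat q,\hat v].$$

The left side is negative at $y=\hat q$, and hence for all smaller $y$. So $R_\theta(U)\ge R_\theta(Y)-\Delta/2$, and (14) follows.

In case *(a)*, put $s=\rho\bar Z_W-\kappa\alpha^2$, $\delta=\alpha b+\kappa\alpha^2$ and $q'=R_0(U)$. The numbers $|s|$ and $1/K$, and the right side of (15), are all $O(\delta)$. Also, $\delta/\alpha$ is small. Using (15) at $\hat q$ and $\hat v$, we see that

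$$|q'-\hat q|,\qquad|\hat H_U(\hat q)|,\qquad|\hat H_U(\hat v+s)-m|$$

are all $O(\delta)$. By (6) and the definition of $h_J$,

$$\int_{q'}^{\hat q}\hat H_U\le C\delta^2,\qquad\int_{\hat q}^{\hat v}\hat H_U=\theta-\hat{\mathbb P}h_{[\hat q,\hat v]}-m\rho\bar Z_W,\qquad\int_{\hat v}^{\hat v+s}\hat H_U\le ms+C\delta^2.$$

When we add these, the terms in $\bar Z_W$ cancel. Using (7), (9), (12) and $\alpha^2\le Ab$, we get

$$\int_{q'}^{\hat v+s}\hat H_U\le\theta+b\alpha^2(-c\kappa+\eta+Cb+CA\kappa^2)\le\theta.$$

If $\hat v+s\ge q'$, this shows that $R_\theta(U)\ge\hat v+s$. Otherwise the same inequality follows from $R_\theta(U)\ge q'$. Since $\kappa\alpha^2\le\Delta$, we obtain (14). A union bound over $S$ completes the proof. □

*Proof of Theorem 2.* Let $t=n-|S|$. Then

$$\sigma_S\sin\alpha_S=\min_\lambda\|\boldsymbol e_S-\lambda\boldsymbol e_N\|_*\ge\sqrt{\lambda_{\min}|S|t/n},\qquad\sigma_S\le\sqrt{\lambda_{\max}|S|}.$$

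Hence $\alpha_S\ge\rho_t:=\gamma\sqrt{t/n}$, and Theorem 1 applies with the stated $\vartheta$. Put $b=\sqrt\vartheta$ and $\Lambda_t=t\log(en/t)$. In the three regimes of (1), the quantity $K^\star b\rho_t(\rho_t+b)$ is at least

$$\sqrt{\theta_0}\,t\log(en),\qquad t\log(e\gamma^2/\theta)\,(1+b/\rho_t),\qquad\sqrt{nt},$$

respectively. Each of these is at least $c\Lambda_t$. For the second one, use $\log(en/t)=\log(e\gamma^2/\theta)+2\log(b/\rho_t)$.

In every regime, $K^\star\vartheta\ge c\sqrt n$ and $K^\star\le n^C$. Moreover, $\binom nt\le e^{\Lambda_t}$ and $\Lambda_t\ge\log(en)$. With $x=K/K^\star$, the failure probability is therefore at most

$$2e^{-cx\sqrt n}+Cx^6n^{C}\sum_{t=1}^{n-1}e^{(1-cx)\Lambda_t}.$$

This is at most $n^{-c'x}$ once $x$ exceeds a constant. □

*Proof of Corollary 1.* Formula (1) gives $\theta K^\star\le2n/\gamma$, so Theorem 2 applies. With probability at least $1-2^{n+1}e^{-2n}$, the DKW error of every $Y_S$ is at most $\sqrt{n/K}\le\sqrt\theta$. On this event, $\int_{-\infty}^{q_S}\hat H_{Y_S}^+\le C'n/K\le\theta$, so $R_\theta(Y_S)\ge q_S$. The argument for (7) gives $R_\theta(Y_S)\le q_S+C\sqrt\theta$. □

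### 6.3. Proofs for Section 4

*Proof of Theorem 3.* We choose a small $\eta>0$, then a large integer $t_0$, and then a small $c_\star$. We may assume that $n$ is large in terms of these. The constants $c,C,c_0$ below depend only on $\varepsilon$.

**Step 1: scales.** Let $t$ be an integer in $[t_0,n/t_0]$ nearest to $n\theta/\gamma^2$. Put

$$b=\sqrt\theta,\quad\rho=\gamma\sqrt{t/n},\quad\Lambda=t\log(en/t),\quad g=\sqrt{\frac{\Lambda}{K\rho}},\quad\ell=\frac{\rho}{\max\{\rho,b\}},\quad\Gamma=g\rho\ell.$$

In each regime of (1), we have $K^\star\rho(\rho+b)^2\le C(t_0)\Lambda$. Indeed, in the first regime $t=t_0$ and $b\le\rho$. In the second, $t$ is within a factor $2t_0$ of $n\theta/\gamma^2$. In the third, $t=\lfloor n/t_0\rfloor$ and $\rho\le\gamma\le b$.

It follows that $(\rho+b)^2\le c_\star C(t_0)g^2$. The assumption $K\ge n/\gamma$ gives $g^2\le\sqrt{t/n}\,\log(en/t)$ and $K\rho\ge\sqrt n$. Also, $n\le K\le n^6$ and $\Lambda\ge\frac12t_0\log n$. We can thus choose $t_0$ and $c_\star$ so that

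$$g\le\eta^2,\qquad\rho+b\le\eta g,\qquad\log K\le\eta^2\Lambda,\qquad\eta^{-2}\le t\le\eta^4n.\tag{16}$$

In particular, $\rho^2\le\eta\Gamma$. Note also that $\Lambda/K=g^2\rho$.

**Step 2: conditioning on the totals.** The data can be represented as

$$\hat x_{k,i}=\sigma_NY_k/n-\sqrt{1-r}\,(\zeta_{i,k}-\bar\zeta_k),$$

where $Y,\zeta_1,\dots,\zeta_n$ are independent standard normal vectors in $\mathbb R^K$ and $\bar\zeta=\frac1n\sum_i\zeta_i$. By (5) with $u=5\log K$, with probability at least $1-C/n$ every interval $A$ satisfies

$$|(\hat{\mathbb P}-\mathbb P)[Y\in A]|\le C\eta g\sqrt{\rho(\rho+\mathbb P[Y\in A])}.\tag{17}$$

Unless stated otherwise, we now condition on such a $Y$. Put

$$q=\Phi^{-1}(1-\varepsilon),\qquad\hat q=R_0(Y),\qquad\hat v=R_\theta(Y),\qquad J=[\hat q,\hat v],\qquad w=|J|.$$

By (17), an interval of length $x\ge\rho$ has empirical mass at most $Cx$. If it lies in $[q-1,q+1]$, its mass is also at least $cx$. We also obtain $|\hat q-q|\le C\eta$ and $w\le C(\rho+b)$. If $b>\rho$, then $\hat H_Y(\hat v)\le Cb$ and $b^2\le w\hat H_Y(\hat v)$, so

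$$w\asymp\hat H_Y(\hat v)\asymp b.\tag{18}$$

Call $T\subseteq N$ a *block* if $1\le|T|\le3t$. There are at most $e^{3\Lambda}$ blocks. Define

$$\lambda_T=1-\frac{|T|}n,\qquad D_T=\frac{\gamma}{\lambda_T\sqrt n}\sum_{i\in T}(\zeta_i-\bar\zeta),\qquad D'_T=\frac\gamma{\sqrt n}\sum_{i\in T}\zeta_i.$$

The coordinates of $D_T$ are i.i.d. centered normal with variance $\tau_T^2=\gamma^2|T|/(n-|T|)\le4\rho^2$. A covariance computation shows that $D_T''=D_T-D'_T$ is independent of $D'_T$, with coordinate variance $\tau_T^2|T|/n\le C\eta^4\rho^2$. By (2),

$$V_\theta(N\setminus T)=\lambda_T\sigma_NR_{\theta_T}(Y+D_T),\qquad\theta_T=\theta\sqrt{1+\tau_T^2}\le\theta(1+2\rho^2).\tag{19}$$

**Step 3: a separable statistic.** Let $\chi(y)$ be the average of $\mathbb I[y>x]$ over $x\in J$. If $w=0$, averaging over $J$ means evaluation at $\hat q$. For $d\in\mathbb R^K$, define

$$G(d)=\frac1K\sum_k\big(\chi(Y_k+d_k)-\chi(Y_k)\big),\qquad
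F(d)=\begin{cases}G(d)&\text{if }b\le\rho,\\ G(d)-\dfrac1{Kw}\displaystyle\sum_{k:\,Y_k\in J}d_k&\text{if }b>\rho.\end{cases}$$

Write $F(d)=\frac1K\sum_kf_k(d_k)$, and let $\delta_k$ be the distance from $Y_k$ to $\{\hat q,\hat v\}$. If $b>\rho$, then $f_k$ is $(1/w)$-Lipschitz and vanishes on $[-\delta_k,\delta_k]$. In both cases,

$$|f_k(x)|\le C\ell(1+|x|/\rho)\,\mathbb I[\delta_k\le|x|+C\rho].$$

At most $CK(x+\rho)$ indices have $\delta_k\le x$. So if $d$ has independent centered normal coordinates with variances at most $4\rho^2$, then $F(d)$ has Bernstein parameters $(C\ell^2\rho,C\ell)$. This gives

$$\Pr\big[|F(d)-\mathbb EF(d)|>C(\sqrt x+gx)\Gamma\big]\le2e^{-x\Lambda}\qquad\forall x>0.\tag{20}$$

If the variances are also equal, we claim that

$$|\mathbb EF(d)|\le C\eta\Gamma.\tag{21}$$

To see this, let $z$ be distributed as one coordinate of $d$, and write $\hat{\mathbb P}[Y>x]=1-\Phi(x)+\nu(x)$. The mean of $F(d)$ is the average over $x\in J$ of

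$$\mathbb E[\Phi(x)-\Phi(x-z)]+\mathbb E[\nu(x-z)-\nu(x)].$$

The first term is $O(\rho^2)$, and by (17) the second is $O(\eta g\rho)$. This proves (21) for $b\le\rho$. For $b>\rho$, use the symmetry of $z$ and the identity

$$\int_J\big(\nu(x+z)+\nu(x-z)-2\nu(x)\big)dx=\int_0^{|z|}\big(\nu(\hat v+u)-\nu(\hat v-u)-\nu(\hat q+u)+\nu(\hat q-u)\big)du.$$

By (17) and (18), the average of the second term is then $O(\eta g\rho^2/w)=O(\eta\Gamma)$.

**Step 4: estimates for all blocks.** We show that there is $\omega\asymp1$, depending on the data only through $Y$, such that with overall probability at least $1-C/n$ all blocks satisfy

$$|F(D_T)|\le C\Gamma,\tag{22}$$

$$|F(D_T)-F(D'_T)|\le C\eta\Gamma\quad\text{if }|T|\ge t,\tag{23}$$

$$R_{\theta_T}(Y+D_T)\le\hat v+\omega G(D_T)+C\eta\Gamma.\tag{24}$$

We apply Bernstein's inequality with $u=4\Lambda$, which permits a union bound over blocks. Then (22) follows from (20) and (21).

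For (23), it suffices by (21) to verify the parameters $(C\eta^2\ell^2\rho,C\ell)$ for the difference. If $b>\rho$, its $k$th term is bounded in absolute value by

$$\frac{|D''_{T,k}|}w\,\mathbb I\big[\delta_k\le|D'_{T,k}|+|D''_{T,k}|\big],$$

which is enough. If $b\le\rho$, the terms are bounded by $1$. The standard deviation of $D'_{T,k}$ lies in $[\rho,2\rho]$, so the density of $Y_k+D'_{T,k}$, averaged over $k$, is at most $C$. The mean absolute values of the terms therefore average to at most $C\,\mathbb E|D''_{T,1}|\le C\eta^2\rho$. This is again enough.

For (24), write $\hat H_T=\hat H_{Y+D_T}$. Both $G(D_T)$ and $\hat H_T(\hat v)-\hat H_Y(\hat v)$ have parameters $(C\rho,1)$. By the computation in Step 3, their means are $O(\rho^2+\eta g\rho)$. So we may assume that both are $O(g\rho)$ for all blocks. Note also that $G(D_T)$ is the average of $\hat H_Y-\hat H_T$ over $J$.

Suppose first that $b>\rho$. Put

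$$\omega=\frac w{\hat H_Y(\hat v)},\qquad s=\frac{wG(D_T)+\theta_T-\theta}{\hat H_T(\hat v)}.$$

By (18), the second denominator has order $b$, and $|s|\le w$. By (6), $\int_{\hat q}^{\hat v+s}\hat H_T\ge\theta_T$, so $R_{\theta_T}(Y+D_T)\le\hat v+s$. Moreover,

$$s=\omega G(D_T)+O(g^2\rho^2/b+b\rho^2)=\omega G(D_T)+O(\eta\Gamma).$$

Now suppose that $b\le\rho$, so that $\Gamma=g\rho$. Unconditionally, $Y+D_T$ is an i.i.d. normal sample. Apply (5) to it with $u=5\Lambda$, for every block. For $x\in J$ and $|s|=O(\Gamma)$, this gives

$$\hat H_T(x+s)-\hat H_T(x)=\varphi(q)s+O\big(\eta\Gamma+\sqrt{\Gamma g^2\rho}+g^2\rho\big)=\varphi(q)s+O(\eta\Gamma).$$

Take $\omega=1/\varphi(q)$ and $s=\omega G(D_T)+C\eta\Gamma$. For a suitable $C$, the average of $\hat H_T(\cdot+s)$ over $J$ exceeds that of $\hat H_Y$ by at least $2\eta\Gamma\ge2\rho^2$. If $\theta=0$, then $\hat H_T(\hat q+s)\ge0$. If $\theta>0$, then $\theta\le w$, and so

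$$\int_{\hat q+s}^{\hat v+s}\hat H_T\ge\theta+2w\rho^2\ge\theta_T.$$

Either way, (24) holds.

**Step 5: what a non-empty core implies.** Let $\mathcal T$ be a partition of $N$ into blocks, and let $\boldsymbol a$ be in the core. Then

$$\sum_{T\in\mathcal T}V_\theta(N\setminus T)\ge\sum_{T\in\mathcal T}a(N\setminus T)=(|\mathcal T|-1)V_\theta(N)=\sum_{T\in\mathcal T}\lambda_T\sigma_N\hat v.$$

The function $G-F$ is linear, and $\sum_{T\in\mathcal T}\lambda_TD_T=0$. So (19) and (24) imply

$$\sum_{T\in\mathcal T}\lambda_T\big(F(D_T)+C\eta\Gamma\big)\ge0.\tag{25}$$

It remains to construct a partition that violates (25).

**Step 6: clustering the agents.** Let

$$I=\{k\mid\hat v+\rho\le Y_k\le\hat v+2\rho\},$$

so that $|I|\asymp K\rho\ge\sqrt n$. Put $B=\lfloor n/(2t)\rfloor$. Fix disjoint *seed* sets $S_1,\dots,S_B$ of $t$ agents each, and $Bt$ further agents, called *followers*. Define

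$$A_j=t^{-1/2}\sum_{i\in S_j}\zeta_i,\qquad\kappa^2=\frac{\log B}{4|I|},\qquad u_{j,k}=\kappa A_{j,k}\,\mathbb I[k\in I].$$

Then $\kappa\sqrt t\asymp g$. By Bernstein's inequality, with probability at least $1-C/n$, all $j\ne l$ satisfy

$$u_j^\top u_j\le\tfrac12\log B,\qquad|u_j^\top u_l|\le C\kappa^2\sqrt{|I|\log n}\le Cn^{-1/4}\log^{3/2}n.$$

On this event, the chi-square divergence of the mixture $\frac1B\sum_j\mathcal N(u_j,\boldsymbol I)$ from $\mathcal N(0,\boldsymbol I)$ equals

$$\frac1{B^2}\sum_{j,l}e^{u_j^\top u_l}-1\le B^{-1/2}+Cn^{-1/4}\log^{3/2}n\le C\eta^2.$$

The total variation distance between the two distributions is then at most $C\eta$.

Enlarge the probability space. Given the seeds, and independently for each follower $i$, couple $\zeta_i$ maximally with a draw

$$\zeta_i^*=u_{j_i}+\xi_i$$

from the mixture. Here the label $j_i$ is uniform, and $\xi_i$ is standard normal and independent of $j_i$. The conditional distribution of the pairs $(j_i,\xi_i)$ does not depend on the seeds. Thus, given $Y$, the labels, the vectors $\xi_i$ and the seeds are mutually independent.

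Let $P_j$ be the set of followers with label $j$, and let $Q_j=\{i\in P_j\mid\zeta_i=\zeta_i^*\}$. The sum $\sum_j\big||P_j|-t\big|$ has mean at most $B\sqrt t\le\eta Bt$, and changing one label changes it by at most $2$. The inequalities of McDiarmid and Hoeffding show that, with probability at least $1-C/n$,

$$\sum_j\big||P_j|-t\big|+\sum_j|P_j\setminus Q_j|\le C\eta Bt.\tag{26}$$

Call $j$ *good* if $|P_j|\le2t$ and $|Q_j|\ge t/2$, and in that case put $T_j=S_j\cup Q_j$. By (26), all but $C\eta B$ indices are good, and the good blocks cover all but $C\eta Bt+2t$ agents. Split the remaining agents into at most $C\eta B$ blocks. This defines the partition $\mathcal T$.

**Step 7: the savings from a good block.** Condition on $Y$ and the labels only. Fix $j$ with $|P_j|\le2t$, and fix any $Q\subseteq P_j$ of size $t'\ge t/2$. The vector

$$d=\frac\gamma{\sqrt n}\Big(\sqrt t\,A_j+\sum_{i\in Q}\zeta_i^*\Big)$$

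has independent centered normal coordinates. Their variances are

$$\tau_0^2=\frac{\gamma^2(t+t')}n\ \text{ outside }I,\qquad\tau_1^2=\frac{\gamma^2\big((\sqrt t+t'\kappa)^2+t'\big)}n\ \text{ on }I.$$

Hence $\rho\le\tau_0\le\tau_1\le2\rho$ and $\tau_1-\tau_0\ge cg\rho$.

Let $k\in I$, let $\tau\in[\rho,2\rho]$, and let $z$ be standard normal. The derivative of $\mathbb Ef_k(\tau z)$ in $\tau$ is the average over $x\in J$ of

$$-\frac{Y_k-x}{\tau^2}\,\varphi\Big(\frac{Y_k-x}\tau\Big).$$

This expression is always negative. It is at most $-c/\rho$ when $x\ge\hat v-\rho$, which holds on at least a fraction $c\ell$ of $J$. So the derivative is at most $-c\ell/\rho$.

Raising the standard deviation on $I$ from $\tau_0$ to $\tau_1$ therefore lowers the mean of $F$ by at least $c\ell g|I|/K\ge4c_0\Gamma$, for some $c_0>0$. By (20) and (21), for small $\eta$,

$$\Pr[F(d)>-2c_0\Gamma]\le2e^{-c\Lambda}.$$

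There are at most $B4^t$ pairs $(j,Q)$, and (16) gives $2B4^te^{-c\Lambda}\le1/n$ for small $\eta$. So with probability at least $1-1/n$, we have $F(d)\le-2c_0\Gamma$ for all these pairs at once.

This covers the data-dependent choice $Q=Q_j$ for each good $j$, and for that choice $d=D'_{T_j}$. By (23), every good block has $F(D_{T_j})\le-c_0\Gamma$. Using (22) for the other blocks, the left side of (25) is at most

$$B\Gamma(-c_0/4+C\eta),$$

which is negative for small $\eta$. Hence the core is empty outside events of total probability $O(1/n)$. □

*Proof of Proposition 2.* Constants may now depend on $r$, and we may assume that $n$ is large. Since $\gamma\asymp n^{-1/2}$, Theorem 3 shows that the core is empty with the required probability.

For subadditivity, let $S,T$ be disjoint and non-empty, and put $U=S\cup T$. We have $\sigma_S=\sqrt{|S|(r|S|+1-r)}$, which is concave in $|S|$. Hence $\sigma_S+\sigma_T-\sigma_U$ is non-decreasing in $|S|$ and $|T|$, and it is at least $2-\sqrt{2+2r}>0$.

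Let $\cos\beta$ be the correlation of $Y_S=\tilde x(S)/\sigma_S$ and $Y_U=\tilde x(U)/\sigma_U$. Then

$$\tan^2\beta=\frac{(1-r)|T|}{(1-r+r|U|)|S|}\le\frac1{r|S|}.$$

The events $\{Y_S>y\}$ and $\{Y_U>y'\}$ differ by two rectangles of total probability at most $C(\beta+|y-y'|)$. Apply (5), with $u$ a large multiple of $n$, to all of the at most $3^n$ pairs $(Y_S,Y_U)$. With probability at least $1-C/n$, all the quantiles $\hat q_S=R_0(Y_S)$ lie in $[q/2,2q]$, where $q=\Phi^{-1}(1-\varepsilon)$. Their empirical exceedance probabilities agree, so

$$|\hat q_S-\hat q_U|\le C\Big(\sqrt{(\beta+|\hat q_S-\hat q_U|)\,n/K}+n/K\Big).$$

It follows that

$$\sigma_S|\hat q_S-\hat q_U|\le C|S|\big(\sqrt{\beta n/K}+n/K\big)\le C\sqrt{n^{5/2}/K},$$

and the same bound holds for $T$. Therefore

$$V_0(S)+V_0(T)-V_0(U)\ge\frac q2\big(2-\sqrt{2+2r}\big)-C\sqrt{n^{5/2}/K}.$$

The right side is positive once $K/n^{5/2}$ exceeds a constant. □
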